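# The Price of Slowing Down Top Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dudek and Gawrychowski [CPM 2018] made top tree compression worst-case optimal by merging, in iteration $t$, only clusters of size at most $\alpha^t$, where $\alpha=10/9$. We determine what this costs on compressible inputs. For every fixed $1<\alpha<2$ we construct trees on $n$ nodes, with two labels, on which the original algorithm of Bille et al. produces a top DAG of size $O(\log n)$ and the slowed-down algorithm produces one of size $\Omega(n^{\gamma}\log^{1-\gamma}n)$, where $\gamma=1/(1+\log_2\alpha)$. For $\alpha<8/7$ we prove an upper bound that matches up to a polylogarithmic factor. In particular, for $\alpha=10/9$ the approximation ratio with respect to the smallest top DAG is $n^{0.868\ldots}$ up to such a factor, while that of the original algorithm is $O(n^{0.84})$. For $\alpha<\sqrt2$ we also give a polynomial separation in the other direction.

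## 1 Introduction

Top tree compression, due to Bille et al. [3], decomposes a labeled tree hierarchically into clusters. The decomposition, called a top tree, is stored as its minimal DAG, called a top DAG. The top tree is built in iterations, each of which merges pairs of adjacent clusters. For a tree on $n$ nodes over an alphabet of size $\sigma$, Hübschle-Schneider and Raman [9] bounded the size of the result by $O(\frac{n}{\log_\sigma n}\log\log_\sigma n)$, and Dudek and Gawrychowski [6] showed that this is tight. Lohrey et al. [11] reached the information-theoretic bound $O(n/\log_\sigma n)$ with a two-phase construction. Dudek and Gawrychowski reached it by slowing the original algorithm down: iteration $t$ applies a merge only if both clusters have size at most $\alpha^t$, where $\alpha=10/9$.

These bounds say little about trees that compress well. One would like the slowed-down algorithm to stay close to the original one on every input, or even close to the smallest top DAG. The original algorithm is within a factor $O(\log n)$ of the minimal DAG of the input [3], and this is tight [2], but the minimal DAG can be exponentially larger than the smallest top DAG. On stars, both algorithms act as the string compressor Bisection, whose approximation ratio is $\Theta(\sqrt{n/\log n})$ by Charikar et al. [5] and Bannai et al. [1]. This is the best lower bound on their approximation ratios that we are aware of, and it does not separate them. In contrast, tree grammars for trees of bounded rank can be approximated within a logarithmic factor [10], and requiring logarithmic height costs only a constant factor in the size of a top DAG over a fixed alphabet [7].

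We show that slowing down can increase the output exponentially. Let $D_\alpha(T)$ and $D_\infty(T)$ be the sizes of the top DAGs produced by the slowed-down and the original algorithm. Logarithms are binary, hidden constants may depend on $\alpha$, and
$$\gamma=\frac1{1+\log\alpha}.$$

**Theorem 1.1.** *Fix $1<\alpha<2$. For all $n\ge\sigma\ge2$ and all $g$ with $\log n\le g\le n/(\log_\sigma n)^{1/(1-\gamma)}$, there is a tree $T$ on $\Theta(n)$ nodes over an alphabet of size $\sigma$ such that $D_\infty(T)=O(g)$ and $D_\alpha(T)=\Omega(g^{1-\gamma}n^{\gamma})$.*

For $\alpha\ge2$ the two algorithms coincide, so the theorem covers every rate $\alpha>1$ that changes anything. For $\alpha=10/9$ we have $\gamma=0.868\ldots$. At the upper end of the range of $g$, the slowed-down algorithm then attains its worst case $\Theta(n/\log_\sigma n)$ on trees that the original one compresses to $O(n/\log_\sigma^{7.5}n)$.

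The exponent $\gamma$ is optimal for $\alpha<8/7$, the range in which the analysis of [6] applies.

**Theorem 1.2.** *Fix $1<\alpha<8/7$. If a tree $T$ on $n$ nodes has some top DAG of size $g$, then $D_\alpha(T)=O((g\log^3n)^{1-\gamma}n^\gamma)$. The same bound holds for $D_\infty(T)$ with $\gamma$ replaced by $1/(1+\log\frac87)<0.84$.*

Every top DAG has size at least $\log n$. Hence for $\alpha=10/9$ the worst-case ratio between $D_\alpha(T)$ and the size of the smallest top DAG is
$$\Omega\big((n/\log n)^{\gamma}\big)\qquad\text{and}\qquad O\big((n/\log n)^{\gamma}\log^{0.4}n\big).$$
The ratio of the original algorithm is $O(n^{0.84})$. Thus the modification that saves a factor of $\log\log_\sigma n$ in the worst case makes the approximation ratio polynomially worse.

On individual inputs the original algorithm can also lose, and by much more than the doubly logarithmic factor exhibited in [6].

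**Theorem 1.3.** *Fix $1<\alpha<\sqrt2$. There is an infinite family of unlabeled trees $T$ on $n$ nodes with $D_\alpha(T)=O(\log^2n)$ and $D_\infty(T)=\Omega(n^{2/3}/\log^{7/3}n)$.*

So the exponent in the approximation ratio of the original algorithm lies between $2/3$ and $0.84$. We do not determine it, nor the exponent for $8/7\le\alpha<2$.

The value of $\gamma$ has a simple explanation. Siblings are paired from the left, so in every iteration a fragment of the tree receives one bit from its surroundings: the parity of its position. A fragment of size about $\alpha^r$ stays unfinished for about $r$ iterations and can record all these bits. Then $2^r$ copies of it, of total size about $(2\alpha)^r$, can have $2^r$ different top trees. Like the gadget of [6], our construction uses subtrees whose sizes and compression times are tuned separately.

Section 2 describes both algorithms. We prove Theorem 1.1 in Section 3, Theorem 1.3 in Section 4, and Theorem 1.2 in Section 5.

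## 2 Preliminaries

Trees are rooted, ordered and node-labeled, and have at least one edge. A *branch* at a node $v$ consists of an edge from $v$ to a child $u$, called the *handle*, and all edges below $u$, called the *head*.

A *cluster* is a union of consecutive branches at a node $v$, possibly with all edges below one of their non-leaf nodes $u\ne v$ removed. We call $v$ the top boundary and $u$ the bottom boundary. The *size* $|C|$ of a cluster is its number of edges. Two edge-disjoint clusters whose union is a cluster can be merged *horizontally*, if they share the top boundary, or *vertically*, if the bottom boundary of one is the top boundary of the other.

A *top tree* of $T$ is an ordered binary tree of merges that builds $T$ from its edges. A leaf stores the labels of the endpoints of its edge. An inner node stores the type of its merge, which says whether the merge is horizontal or vertical and which child, if any, supplies the bottom boundary. Thus the subtree of an inner node determines its cluster, including the bottom boundary. The *size* of the top DAG is the number of distinct subtrees of the top tree.

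The algorithm $A_\alpha$ maintains a tree whose edges stand for the current clusters. We write $\widetilde T_t$ for this tree after $t$ iterations, so $\widetilde T_0=T$. Iteration $t$ inspects $\widetilde T_{t-1}$ and proposes the following disjoint pairs of edges.

**Horizontal proposals.** For every node with children $v_1,\dots,v_k$, the edges to $v_{2i-1}$ and $v_{2i}$ are proposed if at least one of these two nodes is a leaf. If $k\ge3$ is odd, $v_k$ is a leaf and $v_{k-2},v_{k-1}$ are not, the edges to $v_{k-1}$ and $v_k$ are also proposed. We call this the *exceptional* pair.

**Vertical proposals.** A *chain* is a maximal downward path whose inner nodes have exactly one child. The edges of each chain are numbered from the bottom. Edges $2i-1$ and $2i$ are proposed unless the latter belongs to a horizontal proposal.

A proposed pair is merged if both clusters have size at most $\alpha^t$. The algorithm stops when one edge remains. The original algorithm $A_\infty$ merges all proposed pairs. Clearly,

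$$\text{a cluster created in iteration } t \text{ has size at most } 2^t, \text{ and under } A_\alpha \text{ also at most } 2\alpha^t. \tag{1}$$

We use one known result, and only in Section 5.

**Lemma 2.1** ([3, Lemma 1] and [6, Lemma 4.1 of the arXiv version]). *Let $1<\alpha\le\infty$. If iteration $t$ of $A_\alpha$ starts with $m\ge2$ clusters, $q$ of which have size larger than $\alpha^t$, then it ends with at most $\frac78m+q$ clusters.*

## 3 A lower bound for the approach of Dudek and Gawrychowski

Fix $1<\alpha<2$ and let $\tau(x)=\lceil\log_\alpha x\rceil$. Note that $\tau(2x)\ge\tau(x)+1$. A word of branches denotes the tree obtained by attaching them, in order, to a common root. All nodes have the same label unless stated otherwise.

The *broom* $B(b,m)$, for $m\ge2$, is the branch whose head consists of $m$ paths of $b$ edges each, called *bristles*. The *double* $B^+$ of a branch $B$ is the branch with head $BB$. A branch is *simple* if it is a broom doubled zero or more times. We write $w(B)=|B|-1$ for the size of its head.

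As long as the lower endpoint of the handle has at least two children, the merges inside the head do not depend on the rest of the tree. We say that $B$ *closes* in the iteration $c(B)$ that leaves this node with one child. The *deadline* $d(B)$ is the iteration in which $B$, processed on its own, becomes one edge. A subscript indicates the algorithm.

**Lemma 3.1.** *When a simple branch $B$ closes, its head is a single edge. Hence $d_\infty(B)=c_\infty(B)+1$ and $d_\alpha(B)=\max\{c_\alpha(B)+1,\tau(w(B))\}$. Moreover:*

1. *If $2^i<m\le2^{i+1}$, then $c_\infty(B(b,m))=\lceil\log b\rceil+i+1$. If $i$ is also large enough in terms of $b$ and $\alpha$, then $c_\alpha(B(b,m))=\tau(b2^i)$.*
2. *$d_\infty(B^+)=d_\infty(B)+2$ and $d_\alpha(B^+)=\max\{d_\alpha(B)+2,\tau(w(B^+))\}$.*

*Proof.* All bristles become single edges in the same iteration $s_{-1}$, and until then there is no horizontal proposal among them. The number $s_{-1}$ does not depend on $m$, and under $A_\infty$ it is $\lceil\log b\rceil$.

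After $j$ further rounds of pairing, the head consists of leaf edges of size $b2^j$, except that the last one may be smaller. So in each iteration either all proposed pairs are merged or none is, and $i+1$ rounds are needed. Under $A_\alpha$ they take place in the iterations $s_j=\max\{s_{j-1}+1,\tau(b2^j)\}$ for $j=0,\dots,i$. Therefore $s_i=\max\{s_{-1}+i+1,\tau(b2^i)\}$. The second term is at least $i/\log\alpha$, so it dominates for large $i$.

In $B^+$, both copies of $B$ behave as they would on their own until they become leaf edges in iteration $d(B)$. They are then merged in iteration $d(B)+1$ under $A_\infty$, and in iteration $\max\{d(B)+1,\tau(|B|)\}$ under $A_\alpha$. The formulas follow, since $\tau(|B|)+1\le\tau(2|B|)=\tau(w(B^+))$. ∎

A *lane* is a word $WZ_1\cdots Z_kW$ of simple branches, where $k\ge0$. The two copies of $W$ are its *walls* and the $Z_i$ are its *timers*. A concatenation of lanes is *proper* if the following conditions hold under both $A_\alpha$ and $A_\infty$.

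- **(L1)** For every wall $W$ and timer $Z$ in the concatenation, $|W|>|Z|$ and $c(W)>d(Z)+1$.
- **(L2)** In every lane, $c(Z_{i+1})>d(Z_i)+1$.
- **(L3)** In every lane, $1+|Z_1|+\dots+|Z_{i-1}|\le(\alpha-1)\,w(Z_i)$.

**Lemma 3.2.** *Run either algorithm on a proper concatenation of lanes. Up to and including the first iteration in which a wall closes, the merges involving an edge at the root are exactly the following, for each timer $Z$.*

- *In iteration $d(Z)$, the head of $Z$ is merged with the cluster containing its handle.*
- *In iteration $d(Z)+1$, the resulting leaf edge is merged with its left neighbor if its position at the root is even, and with its right neighbor otherwise.*

*Proof.* We use induction on the iterations. The last branch is a wall, so there is no exceptional pair at the root. Two adjacent walls are non-leaves and are not proposed.

Consider a lane in which $Z_i$ is the first timer not yet absorbed by a neighbor. By (L1) and (L2), the walls and the later timers do not close before iteration $d(Z_i)+2$. Until then their edges at the root are non-leaf edges and belong to no vertical proposal. Hence the lane has no horizontal proposal at the root until $Z_i$ is a leaf edge.

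Each edge of the lane at the root has absorbed at most $Z_1,\dots,Z_{i-1}$. By (L3), its size is at most $(\alpha-1)w(Z_i)\le w(Z_i)$. So the vertical merge of $Z_i$ takes place exactly at its deadline. In the next iteration the resulting leaf edge is proposed with the neighbor given by its parity. Both have size at most $\alpha\,w(Z_i)\le\alpha^{d_\alpha(Z_i)+1}$, so $A_\alpha$ also applies this merge. ∎

Each timer thus records one parity bit. We now arrange for all combinations of bits to occur, following the reflected Gray code.

Let $X_1,\dots,X_r$ and $Y_1,\dots,Y_r$ be simple branches. A *recorder* is a concatenation of $L$ lanes whose timers are $X_1,\dots,X_r$, each occurring once. A *switch* $F_j$ is a concatenation of two lanes, one with the single timer $X_j$ and one with the single timer $Y_j$. Given distinct recorders $R_1,\dots,R_q$, define
$$G_0=R_1R_1R_2R_2\cdots R_qR_q,\qquad G_j=G_{j-1}F_jG_{j-1}\quad(1\le j\le r).\tag{2}$$

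**Lemma 3.3.** *Let $T$ be a proper concatenation of lanes that begins with $G_r$. Suppose that, under one of the two algorithms, $d(X_j)=t_0+j$ and $d(Y_j)=t_0+j-1$ for some $t_0$ and all $j$. Then this algorithm produces a top DAG of size at least $q2^r/(2L)$.*

*Proof.* For a copy of $G_0$ in $G_r$, let $\beta_j$ be the parity of the number of copies of $F_j$ to its left. The $2^r$ copies have distinct vectors $(\beta_1,\dots,\beta_r)$. This follows by induction: $\beta_r$ distinguishes the two halves of $G_r$, and within each half the other coordinates are those for $G_{r-1}$ plus a fixed vector.

The timer $X_j$ is absorbed in iteration $t_0+j+1$. By Lemma 3.2, at the start of this iteration every copy of $G_0$ has an even number of edges at the root, and $F_i$ has an odd number exactly when $i=j$. So the position of $X_j$ in the first $R_p$ of a copy of $G_0$ is congruent modulo 2 to $\beta_j$ plus a constant depending only on $p$ and $j$.

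Call the sequence of directions in which the timers of a recorder are absorbed its *pattern*. We have found $q2^r$ occurrences of recorders, any two of which differ as words or in their patterns.

For such an occurrence $R$, let $N$ be the lowest node of the top tree whose cluster contains $R$. The top boundary of this cluster is the root of $T$. Mark one of its branches as follows. If $N$ is a horizontal merge, mark the last branch of its left child. If $N$ is a vertical merge, mark the branch containing the node shared by its children. Neither child contains $R$, so the marked branch belongs to $R$. Let $\ell\in\{1,\dots,2L\}$ be the number of walls of $R$ up to and including the marked branch.

The subtree of $N$ and the number $\ell$ determine $R$ and its location in the cluster. Indeed, $R$ starts and ends with a wall and has $2L$ walls, and walls can be told from timers by their size.

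They also determine the pattern. The lowest node whose cluster contains a given timer of $R$ is a proper descendant of $N$, and it is a right child exactly when the timer is absorbed to the left. Hence at most $2L$ of our occurrences lead to the same node of the top DAG. ∎

Next we need timers whose deadlines differ under $A_\alpha$ but agree under $A_\infty$.

**Lemma 3.4.** *For every sufficiently large $t$ there are brooms $X$ and $Y$ with $\alpha^{t-2}<w(Y)\le\alpha^{t-1}<w(X)\le\alpha^t$ such that*
$$d_\alpha(X)=t,\qquad d_\alpha(Y)=t-1,\qquad d_\infty(X)=d_\infty(Y).$$
*Their bristles have length $O(1)$, and their numbers of bristles have $O(1)$ ones in binary.*

*Proof.* Fix $\varepsilon=2^{-e}\le\min\{\alpha-1,(2-\alpha)/3\}$ with $e$ an integer, and let $x=\alpha^{t-2}$. Choose $i$ with $2^i\le\varepsilon x<2^{i+1}$. Put $b=\lfloor x/2^i\rfloor<2/\varepsilon$ and $p=b2^i$, so that $(1-\varepsilon)x<p\le x$.

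Let $y$ and $y'$ be the least multiples of $\varepsilon p$ exceeding $x$ and $\alpha x$, respectively. Then
$$p\le x<y\le\alpha x<y'\le(\alpha+\varepsilon)x\le\min\{\alpha^2x,\,2p\}.$$
Take $Y=B(b,y/b)$ and $X=B(b,y'/b)$. Both numbers of bristles are multiples of $2^{i-e}$ in $(2^i,2^{i+1}]$, so they have at most $e+1$ ones in binary.

By Lemma 3.1, the two brooms close simultaneously under $A_\infty$. Under $A_\alpha$ both close in iteration $\tau(p)\le t-2$, so their deadlines are $\tau(y)=t-1$ and $\tau(y')=t$. ∎

*Proof of Theorem 1.1.* Fix a power of two $K$ with $\alpha^K\ge32/(\alpha-1)$, and a constant $t_0\ge K$ beyond which Lemma 3.4 applies. Let $q$ be the least power of two with $q\ge g$, and put
$$r=\lceil\log_{2\alpha}(n/g)\rceil,\qquad h=\lceil\log(16\alpha^{t_0+r})\rceil,\qquad k=\log(2Kq).$$
Then $r\le q$ and $2^h=\Theta(\alpha^r)$. Also $\alpha^r\ge(n/g)^{1-\gamma}\ge\log_\sigma n$, which gives $\sigma^{2^h}\ge q$.

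**The tree.** For $1\le j\le r$, let $X_j,Y_j$ be the brooms of Lemma 3.4 for $t=t_0+j$.

Choose sets of strings $U_0,\dots,U_h$ with $|U_i|=\lceil q^{2^{i-h}}\rceil$, where $U_0$ is a subset of the alphabet and $U_i\subseteq U_{i-1}U_{i-1}$. This is possible because $|U_0|\le\sigma$ and $|U_i|\le|U_{i-1}|^2$. We have $|U_h|=q$ and $\sum_i|U_i|=O(q+h)$.

For $u\in U_h$, let $W_u$ be the broom $B(1,2^h)$ whose leaves spell $u$. The recorder $R_u$ consists of $K$ lanes with walls $W_u$. Its $i$-th lane contains the timers $X_j$ with $j\equiv i\pmod K$, in increasing order of $j$.

All four walls of the switch $F_j$ are copies of a branch $V_j$, obtained by doubling $B(1,2^{|h-k|+2})$ exactly $\min\{h,k\}+j-2$ times. It has $2^{\max\{h,k\}+j}$ leaves and at most twice as many edges. By Lemma 3.1,
$$d_\infty(V_j)=h+k+2j-1.$$

Let $T=G_r$ as in (2). The copies of $G_0$ have total size $\Theta(2^rq\alpha^r)=\Theta(n)$. The switch $F_j$ occurs $2^{r-j}$ times, so the switches have total size $O(r2^r\max\{\alpha^r,q\})$. This is $O(n)$, because $r=O(\min\{\alpha^r,q\})$.

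**The tree is proper.** Let $Z\in\{X_j,Y_j\}$ and $t=t_0+j$. We have $d_\alpha(Z)\le t$ and, by Lemma 3.1, $d_\infty(Z)+1<\log(16\alpha^t)$. By (1), under either algorithm a simple branch with head of size at least $16\alpha^t$ closes after iteration $d(Z)+1$. This applies to every wall, and to $X_{j+K}$ because $\alpha^{K-1}\ge16$. This proves (L1) and (L2). The left-hand side of (L3) for $Z$ is at most
$$1+\sum_{i\ge1}2\alpha^{t-iK}\le5\alpha^{t-K}\le(\alpha-1)\alpha^{t-2}\le(\alpha-1)\,w(Z).$$

**The slowed-down algorithm.** Lemma 3.3 gives $D_\alpha(T)\ge q2^r/(2K)=\Omega(g\,(n/g)^\gamma)$.

**The original algorithm.** The top tree has $O(q)$ distinct leaves. We next count the distinct subtrees created inside heads.

- The head of a broom is built from one perfect binary tree of bristles for each one in the binary expansion of their number. By Lemma 3.4, all timers together contribute $O(h+r)$ subtrees.
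- The walls $W_u$ contribute at most $\sum_i|U_i|=O(q+h)$.
- The walls $V_j$ are successive doubles of one broom and contribute $O(h+k+r)$.

It remains to count merges at the root. The first walls close in iteration $h$. Since $d_\infty(X_j)=d_\infty(Y_j)$, until then every switch and every square $R_uR_u$ has an even number of edges at the root, and so starts at an odd position. The directions of absorption are therefore the same in all copies of $F_j$, and the same in all squares. The clusters created in this way consist of timers and handles, so they do not depend on $u$. This gives $O(r)$ subtrees.

After iteration $h+1$, every copy of $G_0$ is the same sequence of $4Kq=2^{k+1}$ leaf edges, and every switch has four non-leaf edges at the root. As long as all these blocks have even length, no pair crosses a border between blocks. The walls of a switch are paired with each other, so they remain undisturbed until their deadline.

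We claim that after iteration $h+k+2j+1$ all copies of $G_j$ consist of the same two leaf edges. For $j=0$ this takes $k$ rounds of pairing. Together with iteration $h+1$, they create $O(q)$ subtrees. Suppose the claim holds for $j<r$. The walls of $F_{j+1}$ become leaf edges in the same iteration $h+k+2j+1$, so $G_{j+1}$ then consists of $2+4+2$ leaf edges. Two more iterations reduce them to two, and this step creates $O(1)$ subtrees. One last merge completes $G_r$.

Altogether $D_\infty(T)=O(q+h+k+r)=O(g)$. ∎

## 4 A separation in the other direction

We now exchange the roles of the two algorithms, using timers whose deadlines differ only under $A_\infty$.

*Proof of Theorem 1.3.* The brooms $B(3,5)$ and $B(1,15)$ have equal sizes, and their deadlines under $A_\infty$ are 6 and 5. The brooms $B(3,10)$ and $B(1,30)$ have equal sizes and deadlines 7 and 6. By doubling these pairs we obtain, for every $t\ge6$, two simple branches of the same size $\Theta(2^{t/2})$ with deadlines $t$ and $t-1$ under $A_\infty$.

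Since $\alpha<\sqrt2$, we have $\tau(2x)\ge\tau(x)+2$. By Lemma 3.1 and induction, a broom $B$ doubled $a$ times has deadline $\max\{d_\alpha(B)+2a,\tau(w)\}$ under $A_\alpha$, where $w\ge2^a$ is the size of the resulting head. As $1/\log\alpha>2$, the second term dominates for large $a$.

Fix a large constant $t_0$ and let $X_j,Y_j$ be the pair for $t=t_0+j$. Then
$$d_\alpha(X_j)=d_\alpha(Y_j)=\tau(w(X_j)).$$

Let $r+1$ be a large power of two, and let $z=\Theta(2^{r/2})$ be the largest size of $X_1,\dots,X_r$. We use a single recorder, consisting of $r$ lanes with one timer each, and take $T=G_rF_1$. This tree consists of $2^r$ *blocks* of the form $G_0F_j$, each with $4(r+1)$ walls. Write $2^J$ for the total number of walls.

All walls are copies of $B(1,m)$ doubled $a=\lceil\log z\rceil$ times, which has size $s_m=(m+2)2^a-1$. We choose $m$ so that
$$[s_m,s_m+z)\ \text{ contains no number }\ \alpha^t/2^i\ \text{ with integers } t \text{ and } 0\le i<J.\tag{3}$$
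To do so, let $M=\lceil J(1+\log_\alpha2)\rceil+1$. The intervals for $M\le m<2M$ are disjoint and lie in $[s_M,2s_M)$. That range contains fewer than $M$ forbidden numbers, so some $m=\Theta(r)$ satisfies (3).

For large $r$ the tree is proper. Under $A_\infty$ the walls close in iteration $\lceil\log m\rceil+2a>t_0+r+1$. Under $A_\alpha$ their closing time $c$ satisfies $2\alpha^c\ge mz$ by (1), whereas $\alpha^{d(Z)+1}<\alpha^2z$ for every timer $Z$. This gives (L1). Condition (L2) is empty, and (L3) holds because $t_0$ is large.

The tree has $n=\Theta(r^22^{3r/2})$ nodes, and Lemma 3.3 yields
$$D_\infty(T)\ge 2^r/(2r)=\Omega(n^{2/3}/\log^{7/3}n).$$

Now consider $A_\alpha$. The heads contribute $O(m+r)=O(r)$ distinct subtrees. Until the walls close, every copy of $G_0$ and every switch has an even number of edges at the root, so equal blocks undergo the same merges. Each wall absorbs at most one timer. All walls then become leaf edges in the same iteration, with sizes in $[s_m,s_m+z]$.

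By (3), each later iteration applies either all proposed merges or none. So the rest of the top tree is a perfect binary tree over the walls. There are $r$ distinct blocks, each contributing $O(r)$ subtrees. An aligned group of $2^i$ blocks has the form $G_iF_j$, so each higher level contributes at most $r$ subtrees. Thus $D_\alpha(T)=O(r^2)=O(\log^2n)$. ∎

## 5 An almost matching upper bound

In this section we show that one bit per iteration is essentially all that a repeated fragment can learn about its surroundings. A cluster with a bottom boundary may receive both a horizontal and a vertical parity. We therefore first split clusters into pieces that receive only one. The splitting is modeled on the normal form for forest grammars of Gascón et al. [8]. Removing a few edges from the ends of each piece in every iteration is borrowed from recompression [10].

Fix any $1<\alpha\le\infty$. We label each edge of $\widetilde T_t$ with the top tree built for its cluster, which in particular determines its size. Our goal is the following lemma.

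**Lemma 5.1.** *If $T$ has a top DAG of size $g$, then for every $t\ge1$ the edges of $\widetilde T_t$ have $O(g\,t^32^t)$ distinct labels.*

A *piece* of a tree is a possibly empty set of edges of one of three kinds.

- A *subtree piece* consists of all edges below a node.
- A *forest piece* consists of consecutive branches at a node.
- A *context piece* is given by a downward path $u_0,\dots,u_k$, its *spine*. It consists of all edges that are below $u_0$ but not below $u_k$. Its $i$-th *row* consists of the edge $e_i=(u_{i-1},u_i)$ and all other branches at $u_{i-1}$.

The *description* of a piece is its kind together with its isomorphism type as an ordered edge-labeled tree, with the spine marked.

**Lemma 5.2.** *Let $P$ be a piece of $\widetilde T_{t-1}$. We can discard a part of $P$ so that iteration $t$ merges no remaining edge with a discarded or outside edge, and turns the remaining edges into a piece $P'$ of $\widetilde T_t$ of the same kind. The description of $P'$ is determined by $t$, the description of $P$, and one bit. The discarded part is at most one edge of a subtree piece, four branches of a forest piece, or four rows of a context piece.*

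*Proof.* The labels determine which proposals are applied, so it suffices to determine the proposals.

*Subtree piece below $v$.* Chains are numbered from the bottom, so all proposals within $P$ are determined by $P$. If $v$ has at least two children, no proposal leaves $P$ and we discard nothing. Otherwise, only the edge from $v$ to its child can be proposed with an outside edge. We discard it unless it is proposed with the edge below it.

*Forest piece at $v$.* The bit is the parity of the position of the first branch. It tells us which branches occupy a pair of positions $(2i-1,2i)$. Discard the at most two branches whose partner is not in $P$, and also the last complete pair. The remaining branches cannot be involved in an exceptional pair. If any remain, then $v$ has at least two children, so no chain continues through $v$. Hence all proposals involving the remaining edges stay among them and are determined.

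*Context piece.* The bit is the parity of the number of $e_k$ in its chain. This determines the corresponding parity for every $e_i$, because the number of $e_i$ is one more than that of $e_{i+1}$ if $u_i$ has one child, and is 1 otherwise. In rows $1,\dots,k-1$, the horizontal proposals and all proposals inside branches off the spine are determined by $P$. So we also know which pairs $\{e_i,e_{i+1}\}$ are proposed.

Discard rows $1$ and $k$. Also discard row 2 if $\{e_1,e_2\}$ is proposed, and row $k-1$ if $\{e_{k-1},e_k\}$ is proposed. Proposals are disjoint, so none of them leaves the remaining rows. In particular, both ends of the remaining spine survive the iteration. ∎

Start from a piece $P$ of $T$ and apply Lemma 5.2 in iterations $1,\dots,t$. The result is a piece of $\widetilde T_t$, which we call the *core* of $P$. For fixed $t$, its description is determined by that of $P$ and a string of $t$ bits.

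Let $\mathcal S$ be a top tree of $T$ with $g$ distinct subtrees. We identify its nodes with their clusters, and give each node $N$ at most three *own pieces*.

- Suppose $N$ has no bottom boundary. Then $N$ itself is an own forest piece. If $N$ is a vertical merge, the head of the branch of $N$ that contains the lower child is an own subtree piece.
- Suppose $N$ has a bottom boundary. Let $e_N$ be the first edge on the path from the top boundary to the bottom boundary. The own pieces are the forest pieces $L_N$ and $R_N$, formed by the branches of $N$ to the left and right of $e_N$, and the context piece $M_N$, formed by the edges of $N$ below $e_N$.

Let $\mathcal P(N)$ be the set of own pieces of $N$ and of its descendants, together with the empty piece.

**Lemma 5.3.** *The head of every branch of a forest piece in $\mathcal P(N)$ is a subtree piece in $\mathcal P(N)$. Every row of a context piece in $\mathcal P(N)$ consists of its spine edge and two forest pieces in $\mathcal P(N)$.*

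*Proof.* We use induction on $N$, the case of a single edge being trivial. In a horizontal merge, the own forest pieces are concatenations of own forest pieces of the children, and the context piece, if any, is inherited.

Consider a vertical merge of $N'$ above $N''$. If $N''$ has a bottom boundary, then $L_N=L_{N'}$ and $R_N=R_{N'}$. The rows of $M_N$ are those of $M_{N'}$, the row $L_{N''}\cup\{e_{N''}\}\cup R_{N''}$, and those of $M_{N''}$. If $N''$ has no bottom boundary, the branches of $N$ are those of $L_{N'}$ and $R_{N'}$, and one more whose head is the own subtree piece of $N$. ∎

Fix $t\ge1$. An edge of $\widetilde T_t$ is *covered for $N$* if it lies in the core of a piece in $\mathcal P(N)$. It *meets* a set of edges of $T$ if its cluster intersects that set.

**Lemma 5.4.** *For every node $N$ of $\mathcal S$, only $O(t^3)$ edges of $\widetilde T_t$ meet $N$ and are not covered for $N$.*

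*Proof.* For a set $E$ of edges of $T$, let $f(E)$ count the edges of $\widetilde T_t$ that meet $E$ and are not covered for $N$. The function $f$ is monotone and subadditive, and it is at most 1 on any cluster of $\widetilde T_s$ with $s\le t$. For $P\in\mathcal P(N)$, every edge counted by $f(P)$ meets a part that was discarded while forming the core of $P$.

If $P$ is a subtree piece, at most $t$ edges were discarded, so $f(P)\le t$.

If $P$ is a forest piece, at most $4t$ branches were discarded, each from some $\widetilde T_s$. The handle of such a branch is a single cluster. Its head, if nonempty, stands for the edges of $T$ below one node, and these lie in the head of one branch of $P$. By Lemma 5.3 and the previous case, $f(P)\le4t(1+t)$.

If $P$ is a context piece, at most $4t$ rows were discarded. Such a row of $\widetilde T_s$ starts at a node $v$ of the spine of $P$. Its spine edge is a single cluster. Its other branches stand for branches of $T$ at $v$ that are off the spine. By Lemma 5.3, these lie in two forest pieces in $\mathcal P(N)$. Hence $f(P)\le4t(1+8t(1+t))$.

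Finally, $N$ is the union of at most three pieces in $\mathcal P(N)$ and at most one edge. ∎

*Proof of Lemma 5.1.* By Lemma 5.4 applied to the root of $\mathcal S$, all but $O(t^3)$ labels occur in the core of an own piece of some node. For each such label choose a node $N$ of minimum height with this property. Then $N$ is an inner node, because the own pieces of a leaf have empty cores.

Charge the label to the triple consisting of the isomorphism type of the subtree of $N$, the choice among the own pieces of $N$, and the $t$ bits that determine the core. There are at most $3g2^t$ triples.

Equal triples give cores with equal descriptions. So all labels charged to one triple occur in the core of one piece of a single representative node $N$. An edge of this core carrying such a label meets a child of $N$. By the minimality of the height, it is not covered for that child. By Lemma 5.4, there are $O(t^3)$ such edges. ∎

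*Proof of Theorem 1.2.* Let $m_t$ be the number of edges of $\widetilde T_t$, where the tree stays unchanged once the algorithm has stopped. The edges of $\widetilde T_0$ have at most $g$ distinct labels, and fewer than $m_t$ merges take place after iteration $t$. Summing Lemma 5.1 over the first $t$ iterations gives
$$D_\alpha(T)\le O(g\,t^32^t)+m_t\qquad\text{for every }t\ge1.$$

At most $n/\alpha^t$ disjoint clusters have size larger than $\alpha^t$, so Lemma 2.1 gives $m_t\le\max\{1,\frac78m_{t-1}+n/\alpha^t\}$. For $\alpha<8/7$ this implies $m_t=O(1+n/\alpha^t)$.

If $n<2\alpha g\log^3n$, the claimed bound is $\Omega(n)$ and holds trivially. Otherwise take $t=\lfloor\log_{2\alpha}(n/(g\log^3n))\rfloor$. Then $1\le t\le\log n$, and both terms are $O((g\log^3n)^{1-\gamma}n^\gamma)$.

For $A_\infty$, Lemma 2.1 gives $m_t=O(1+n/(8/7)^t)$, and the same calculation applies with $8/7$ in place of $\alpha$. ∎
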